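\documentclass[lettersize,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{graphicx}
\usepackage{bm}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Etot}{E_{\mathrm{tot}}}
\newcommand{\phat}{\hat{\bm p}}
\newcommand{\ptil}{\tilde{\bm p}}
\newcommand{\pstar}{\bm p^\star}
\newcommand{\one}{\bm 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bmax}{\beta_{\max}}
\newcommand{\bmin}{\beta_{\min}}
\newcommand{\nmax}{\nu_{\max}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Jin}{J^{\mathrm{in}}}
\newcommand{\Jout}{J^{\mathrm{out}}}
\newcommand{\sA}{\mathsf A}

\begin{document}

\title{The Price of Constant Delays in Dithered Consensus Estimation Over Undirected Networks}
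\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
The mean-square error of a noisy consensus estimator is easy to compute when the links have no delay. Unequal delays destroy the modal decomposition behind this computation, and they can make noise that travels along different routes add coherently.
We determine the order of the resulting loss for consensus-plus-innovations estimation over undirected networks with nonnegative weights and dithered, nonsaturating quantizers.
Let $\kappa$ be the ratio between the largest and the smallest noise variance injected at an agent, and suppose that every agent keeps weight at least one half on its own estimate.
We prove that arbitrary constant link delays multiply the steady-state mean-square error of each agent by at most $C\sqrt{1+\ln\kappa}$.
The constant $C$ is large but universal: it does not depend on the delays, the number of agents, the graph, or the gains.
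A family of weighted networks shows that this order is optimal, even for the error of the worst agent.
For time-varying delays that do not depend on the noise, the optimal order is $\kappa$.
Consequently, a configuration that minimizes the delay-free worst-agent root-mean-square error is within a factor $O((1+\ln\kappa)^{1/4})$ of the best design against all constant delays, where $\kappa$ is the largest ratio among the candidates.
\end{abstract}

\section{Introduction}
In consensus-plus-innovations estimation, each agent mixes its own measurement with the estimates that it hears from its neighbors~\cite{kar2012}.
Over a real network, those estimates arrive quantized and late.
A designer who chooses the graph and the link rates therefore needs to predict the error of a configuration, usually before the delays are known.

Barzegaran and Jafarkhani~\cite{source} recently gave an upper bound on the error of the worst agent that holds for all link delays, and they used it to configure the network.
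Their bound lets all quantization errors add coherently.
They report that it ranks configurations only weakly, and they leave the averaging of quantization errors to future work.
They also observe that the simulated error does not change when the delays are scaled.
Dithering makes quantization errors independent~\cite{gray1993,aysal2008,kar2010}, so that their averaging is described exactly by a Lyapunov equation when there is no delay.
This leads to the question studied here: how far can delays move the true error above its delay-free value?

Two lines of work come close to this question.
The first computes steady-state variances of noisy consensus, either without delay~\cite{xiao2007,bamieh2012,jadbabaie2015} or with a delay common to all links~\cite{hunt2012,ghaedsharaf2018,ghaedsharaf2019}.
The formulas with delay rely on diagonalizing the dynamics, which is not possible in general when the links have different delays.
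The second line shows that the stability and the induced gains of positive systems do not depend on constant delays~\cite{haddad2004,briat2018}.
These gains measure the response to a worst-case input, as does the bound of~\cite{source}.
The response to independent noise is an $\mathcal H_2$ norm, and it does depend on the delays.
To our knowledge, the extent of this dependence has not been determined for general graphs and unequal delays.
Table~\ref{tab:related} summarizes the comparison.

We show that the dependence is governed by the ratio $\kappa$ between the largest and the smallest noise variance injected at an agent.
This ratio can be exponential in the spread of the link resolutions, so its role matters whenever rates are allocated unevenly.
For undirected networks with dithered, nonsaturating links and self-weights of at least one half, the contributions are as follows.
\begin{itemize}
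\item Constant delays multiply the mean-square error of every agent by $O(\sqrt{1+\ln\kappa})$, uniformly over delays, graphs, and gains (Theorem~\ref{thm:main}). Smaller self-weights are covered at the cost of an explicit factor.
\item This order is attained by the worst-agent error on weighted graphs, and by the variance of a single agent on unweighted graphs (Theorem~\ref{thm:sharp}).
\item The mean-square error averaged over the agents grows by a factor of at most $4/3$ under constant delays (Corollary~\ref{cor:avg}).
\item For deterministic time-varying delays, the worst factor has order $\kappa$. The upper bound comes from an explicit certificate that improves the communication term of~\cite{source} (Propositions~\ref{prop:cert} and~\ref{prop:tv}).
\item Network design against unknown constant delays reduces to delay-free design, up to a factor $O((1+\ln\kappa)^{1/4})$ (Corollary~\ref{cor:design}).
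\end{itemize}

\begin{table}[t]
\centering
\footnotesize
\caption{Related Work on Steady-State Error.}
\label{tab:related}
\resizebox{\columnwidth}{!}{%
\begin{tabular}{lccc}
\toprule
Approach & Delays & Disturbance & Result\\
\midrule
Noisy consensus~\cite{xiao2007,bamieh2012,jadbabaie2015} & None & Independent & Formulas\\
Noisy delayed consensus~\cite{hunt2012,ghaedsharaf2018,ghaedsharaf2019} & Common & Independent & Formulas\\
Positive systems~\cite{briat2018} & Unequal & Worst case & Induced gains\\
Joint configuration~\cite{source} & Unequal & Worst case & Upper bound\\
This work & Unequal & Independent & Optimal order\\
\bottomrule
\end{tabular}}
\end{table}

The proof shows that the travel time of a reversible random walk cannot be too concentrated, whatever durations are assigned to its edges.
For unit durations, nonconcentration of hitting times is studied in~\cite{norris2014,chiclana2026}, and variance bounds in terms of entropy production are given in~\cite{pal2021}.
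We need to control the whole distribution under arbitrary durations.
From stochastic thermodynamics we borrow the step that bounds a net current by entropy production~\cite{shiraishi2016}.
The proof of Proposition~\ref{prop:cert} adapts the two-token potential method of~\cite{coppersmith1993}.
Our extremal networks use birth-and-death passage times~\cite{keilson1979}, as do examples in~\cite{norris2014}.

Section~\ref{sec:problem} gives the model, and Section~\ref{sec:framework} states the upper bounds.
Section~\ref{sec:design} applies them to design, Section~\ref{sec:worst} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.
The appendix contains the proofs.

\emph{Notation:} For a sequence on the integers, $\|\cdot\|_q$ is the $\ell^q$ norm, $\langle\cdot,\cdot\rangle$ is the inner product, and $*$ is convolution.
The \emph{mass} of a nonnegative sequence is its sum.
We write $(z)_+=\max\{z,0\}$ and $\sgn0=0$.
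Inequalities between matrices are entrywise.
The symbols $c$ and $C'$ denote positive universal constants that may change between occurrences.

\section{Problem Statement}\label{sec:problem}
We use the model of~\cite{source}, with dither added and link weights allowed.
Each of $N\ge3$ agents holds one measurement $\ptil_n=\pstar+\bm v_n$ of a state $\pstar\in\mathbb R^r$.
The errors $\bm v_n$ are independent, with mean zero and covariance $\sigma_n^2I_r$.
The agents form a connected undirected graph with link weights $a_{nm}=a_{mn}>0$, degrees $d_n=\sum_ma_{nm}$, and Laplacian $L$.
The graph is \emph{unweighted} if all link weights equal one.

At time $k$, Agent~$n$ receives from its neighbor $m$ the value
\begin{equation}
\bm q_{nm}[k]=\phat_m[k-\tau_{nm}]+\bm e_{nm}[k].
\end{equation}
The delays $\tau_{nm}$ are nonnegative integers, and they are constant unless stated otherwise.
We assume no upper bound on them, and $\tau_{nm}$ may differ from $\tau_{mn}$.

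A link of resolution $b_{nm}=b_{mn}$ uses a uniform quantizer of spacing $\Delta2^{-b_{nm}}$ in each coordinate.
The quantizer does not saturate, as in the simulations of~\cite{source}.
Every message uses a fresh uniform subtractive dither.
The coordinates of the errors $\bm e_{nm}[k]$ are then uniform on a centered quantization cell, mutually independent, and independent of the measurements~\cite{gray1993}.

Starting from $\phat_n[k]=\ptil_n$ for $k\le0$, the agents run
\begin{align}
\nonumber\phat_n[k+1]=\phat_n[k]&-\alpha\sum_ma_{nm}\big(\phat_n[k]-\bm q_{nm}[k]\big)\\
&+\beta_n\big(\ptil_n-\phat_n[k]\big).\label{eq:estimator}
\end{align}
The innovation gains are called \emph{inverse-variance gains} if $\beta_n\propto\sigma_n^{-2}$.
Performance is measured by
\begin{equation}
E_n(\tau)^2=\limsup_{k\to\infty}\E\|\phat_n[k]-\pstar\|^2
\end{equation}
and by $\Etot(\tau)=\max_nE_n(\tau)$.
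The objective is to compare these errors with their values at $\tau=0$.

\section{Consensus Framework}\label{sec:framework}
We keep the restriction on the gains made in~\cite{source}.

\begin{assumption}[Positivity]\label{ass:pos}
We have $\alpha>0$, and $\beta_n>0$ and $\alpha d_n+\beta_n\le1$ for all $n$.
\end{assumption}

Let $B=\diag(\beta_n)$, $S=\diag(\sigma_n^2)$, and
\begin{equation}
W=I-B-\alpha L,\qquad G=(I-W)^{-1},\qquad H=GB.
\end{equation}
The matrix $W$ is symmetric, nonnegative, and irreducible, and its row sums are less than one.
Since $H\one=\one$, we have $G_{nn}\le1/\beta_n$.
The quantization noise that enters one coordinate of Agent~$n$ in one update has variance
\begin{equation}
\nu_n=\frac{\alpha^2\Delta^2}{12}\sum_ma_{nm}^24^{-b_{nm}}.\label{eq:nu}
\end{equation}
Two parameters appear in the bounds:
\begin{equation}
\kappa=\frac{\nmax}{\nu_{\min}},\qquad
\omega=\min_n\Big(W_{nn}+\sum_{m\ne n}W_{nm}^2\Big)\in(0,1].
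\end{equation}
If all self-weights $W_{nn}$ are at least $1/2$, then $\omega\ge1/2$.
Halving all gains achieves this without changing $H$.
On an unweighted graph, Assumption~\ref{ass:pos} alone gives
\begin{equation}
\omega\ge\frac{(1-\bmax)^2}{d_{\max}},\qquad
\kappa\le\frac{d_{\max}}{d_{\min}}4^{b_{\max}-b_{\min}}.\label{eq:unweighted}
\end{equation}
For the first inequality, put $t=\alpha d_n\le1-\beta_n$ and note that $1-\beta_n-t+t^2/d_{\max}$ decreases on $[0,1]$, because $d_{\max}\ge2$.

We describe the response to noise through walks.
A step from $x$ to $y$ has weight $W_{xy}$ and duration $\theta_{xy}=1+\tau_{xy}$, where $\tau_{xx}=0$.
Along a walk, weights multiply and durations add.
Let $K_{nm}(t)$ be the total weight of the walks from $n$ to $m$ of duration $t$, and define
\begin{equation}
V_n(\tau)=\sum_m\nu_m\|K_{nm}\|_2^2.\label{eq:V}
\end{equation}

\begin{lemma}[Error decomposition]\label{lem:dec}
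Under Assumption~\ref{ass:pos}, for all constant delays,
\begin{equation}
E_n(\tau)^2=r\big([HSH^\top]_{nn}+V_n(\tau)\big).\label{eq:dec}
\end{equation}
Moreover, $V_n(0)=\Sigma_{nn}$, where $\Sigma=W\Sigma W+\diag(\nu_n)$, and
\begin{equation}
V_n(0)\ge\max\{\nu_n,\ \tfrac12\nu_{\min}G_{nn}\}.\label{eq:Vlow}
\end{equation}
\end{lemma}

The mass of $K_{nm}$ is $G_{nm}$ for every choice of delays.
Delays can therefore raise the error only by concentrating this mass in time.
The next lemma limits such concentration.

An \emph{array} $F=(F_x(t))$ assigns to each agent $x$ a nonnegative sequence of finite mass $\bar F_x$.
For $s>0$, define
\begin{equation}
\begin{aligned}
(\mathcal TF)_y(t)&=\sum_xW_{xy}F_x(t-\theta_{xy}),\\
\mathcal Q&=\sum_{j\ge0}s(1+s)^{-j-1}\mathcal T^j.
\end{aligned}
\end{equation}
Thus $\mathcal Q$ runs the walk for a geometric number of steps with mean $1/s$.
It acts on masses through $Q=s((1+s)I-W)^{-1}$, which is symmetric, has positive entries, and has eigenvalues in $(0,1)$.

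Fix a nonzero vector $\bm\psi\ge0$ and put $\bm h=Q\bm\psi$.
We measure the concentration of an array at level $\lambda>0$ by its \emph{excess}
\begin{equation}
X_F(\lambda)=\sum_xh_x\sum_t\big(F_x(t)-\lambda\bar F_x\big)_+.
\end{equation}

\begin{lemma}[Spreading in time]\label{lem:spread}
Let Assumption~\ref{ass:pos} hold and let $0<s\le1$.
Let $F$ have masses $\bm g'>0$, and let $U=\mathcal QF$, with masses $\bm g=Q\bm g'$.
Put
\begin{equation}
M=\bm\psi^\top\bm g=\bm h^\top\bm g',\quad
\mathcal P=M\ln\frac{(\bm\psi^\top\bm h)(\bm g^\top\bm g')}{M^2}.
\end{equation}
Then $\mathcal P\ge0$ and, for all constant delays and all $\lambda>0$,
\begin{equation}
X_U(\lambda)\le\frac{8s}{\omega\lambda}\Big(3X_F(\lambda/2)+2\sqrt{\mathcal P\,X_F(\lambda/2)}\Big).\label{eq:spread}
\end{equation}
\end{lemma}

The lemma rests on the fact that a round trip over a link takes positive time.
A pulse can therefore stay narrow only if it crosses links mostly in one direction.
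The quantity $\mathcal P$ bounds the total amount of such one-way flow.
It is logarithmic because, for symmetric $W$, the logarithms of the ratios between opposite flows telescope.
Applying the lemma twice at each time scale $1/s$ gives the main result.

\begin{theorem}[Price of constant delays]\label{thm:main}
There is a universal constant $C$ with the following property.
Under the model of Section~\ref{sec:problem} and Assumption~\ref{ass:pos}, for all constant delays, every agent $n$, and every $\varepsilon\in(0,1]$,
\begin{equation}
V_n(\tau)\le\frac C\omega\sqrt{1+\ln\tfrac1\varepsilon}\,\big(V_n(0)+\varepsilon\nmax G_{nn}\big).\label{eq:main}
\end{equation}
Furthermore,
\begin{align}
V_n(\tau)&\le\frac C\omega\sqrt{1+\ln\kappa}\;V_n(0),\label{eq:mainV}\\
\Etot(\tau)^2&\le\frac C\omega\sqrt{1+\ln\min\{\kappa,1/\bmin\}}\;\Etot(0)^2,\label{eq:mainE}
\end{align}
and~\eqref{eq:mainV} also holds with $E_n^2$ in place of $V_n$.
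\end{theorem}

By~\eqref{eq:unweighted}, on unweighted graphs with bounded degrees and $\bmax\le1/2$, the root-mean-square error grows by a factor $O((1+b_{\max}-b_{\min})^{1/4})$.
The proof gives $C=6\times10^5$, and we have not tried to reduce this value.
The theorem should therefore be read as a statement about orders of growth.

\begin{remark}[Other noise sources]
The proof of~\eqref{eq:main} does not use~\eqref{eq:nu}.
It applies to arbitrary variances $\nu_n\ge0$, and hence to any noise that is uncorrelated across agents and time.
Examples are additive channel noise and the noise of fresh measurements.
\end{remark}

\subsection{An Explicit Certificate}
The next bound has no hidden constant, and it allows the delays to vary in time.
Number the agents so that $T_n=\nu_n/(1+W_{nn})$ is nonincreasing.
Let $G=\Gamma\Gamma^\top$ be the Cholesky factorization, with $\Gamma$ lower triangular, and put
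\begin{equation}
\Phi=\Gamma\diag(T_n)\Gamma^\top.
\end{equation}
For comparison, the bound of~\cite{source} on the communication error of Agent~$n$ is
\begin{equation}
\bar x_n=\sum_mG_{nm}q_m,\quad q_m=\frac{\alpha\sqrt r\Delta}2\sum_la_{ml}2^{-b_{ml}}.
\end{equation}

\begin{proposition}[Certificate]\label{prop:cert}
Let Assumption~\ref{ass:pos} hold.
For all bounded deterministic delays $\tau_{nm}[k]$, with a fresh dither in every slot,
\begin{equation}
E_n(\tau)^2\le r\big([HSH^\top]_{nn}+\Phi_{nn}\big).
\end{equation}
Moreover, $\Phi_{nn}\le T_1G_{nn}\le2\kappa V_n(0)$ and $r\Phi_{nn}\le\bar x_n^2/3$.
\end{proposition}

For constant delays, walks can be reversed.
This removes $\kappa$ altogether when the error is averaged over the agents.

\begin{corollary}[Network average]\label{cor:avg}
Under Assumption~\ref{ass:pos}, for all constant delays,
\begin{equation}
\sum_nE_n(\tau)^2\le\frac2{1+\min_nW_{nn}}\sum_nE_n(0)^2.
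\end{equation}
\end{corollary}

\section{Network Design}\label{sec:design}
A configuration consists of a graph, its link resolutions, and the gains.
Let $\mathcal C$ be any set of configurations that satisfy Assumption~\ref{ass:pos}, such as the set defined by the bit budgets in~\cite{source}.
Let $\mathrm{cost}\ge0$ be any penalty on configurations.
When the constant delays are unknown, the natural objective is
\begin{equation}
J_{\mathrm{rob}}=\sup_\tau\Etot(\tau)+\mathrm{cost}.
\end{equation}
Its delay-free counterpart is $J_0=\Etot(0)+\mathrm{cost}$.
By Lemma~\ref{lem:dec}, $J_0$ is computed with $O(N^3)$ operations.

\begin{corollary}[Design without knowing the delays]\label{cor:design}
Suppose that $\omega\ge\omega_0$ and $\min\{\kappa,1/\bmin\}\le\kappa_0$ on $\mathcal C$, and put $D=(C/\omega_0)^{1/2}(1+\ln\kappa_0)^{1/4}$.
Then $J_0\le J_{\mathrm{rob}}\le DJ_0$ on $\mathcal C$.
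A configuration that minimizes $J_0$ within a factor $\gamma$ therefore minimizes $J_{\mathrm{rob}}$ within a factor $\gamma D$.
\end{corollary}

The corollary follows directly from~\eqref{eq:mainE}.
It justifies the objective $J_0$, but it does not solve the combinatorial problem of minimizing it.

The bound $\bar x_n$ admits no two-sided comparison of this kind.
Consider an unweighted $d$-regular graph with a common resolution and a common gain $\beta$, so that $\kappa=1$ and all $q_n$ equal some $q$.
Then $\bar x_n=q/\beta$, whereas Proposition~\ref{prop:cert} gives $rV_n(\tau)\le q^2/(3d\beta)$.
On dithered links, $\bar x_n$ thus exceeds the root-mean-square communication error by a factor of at least $\sqrt{3d/\beta}$ for every choice of delays.

\section{Worst-Case Evaluation}\label{sec:worst}
Corollary~\ref{cor:avg} might suggest that the factor in Theorem~\ref{thm:main} can be replaced by a constant.
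The next theorem shows that its order cannot be improved.

\begin{theorem}[Optimality]\label{thm:sharp}
There is a universal $c>0$ such that the following holds for every $\kappa_0\ge1$.
In each case below, the network has $\kappa\le\kappa_0$, self-weights at least $1/2$, inverse-variance gains, and constant delays with $\tau_{nm}=\tau_{mn}$.
\begin{itemize}
\item[(a)] Some weighted network satisfies
\[\Etot(\tau)^2\ge c\sqrt{1+\ln\kappa_0}\;\Etot(0)^2.\]
\item[(b)] Some unweighted network with at most two link resolutions has an agent $o$ with
\[V_o(\tau)\ge c\sqrt{1+\ln\kappa_0}\;V_o(0).\]
\end{itemize}
\end{theorem}

Both constructions join an agent to a noisy part of the network through $R$ routes with $R^2$ stages each.
The routes have different speeds, so a noise pulse arrives as $R$ separate echoes.
Delays on the faster routes align the echoes and multiply their energy by a factor of order $R$.
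A noise ratio $\kappa=e^{O(R^2)}$ is enough for these echoes to dominate the variance.
Part~(a) places $R$ such structures in series, on separated time scales, so that the affected agent becomes the worst one.

The restriction to constant delays in Theorem~\ref{thm:main} is also necessary.

\begin{proposition}[Time-varying delays]\label{prop:tv}
For every integer $d\ge2$, there is an unweighted star with a common resolution, self-weights at least $1/2$, and $\kappa=d$, on which some periodic delays give $\Etot(\tau)^2\ge\frac\kappa{10}\Etot(0)^2$.
\end{proposition}

Together with Proposition~\ref{prop:cert}, this shows that the price of deterministic time-varying delays has order $\kappa$.

\section{Conclusion}\label{sec:conclusion}
On undirected networks with dithered, nonsaturating links and self-weights of at least one half, the largest factor by which constant delays can raise the worst-agent mean-square error has order $\sqrt{1+\ln\kappa}$.
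For deterministic time-varying delays it has order $\kappa$.
Delay-free analysis and design therefore remain valid under all constant delays, up to a factor that depends only on $\kappa$ and grows very slowly.
We have not determined the best constant, nor whether the worst-agent lower bound holds on unweighted graphs.
The results concern the error against the true state.
They do not compare delayed and delay-free disagreement, and they do not cover undithered quantizers.

\appendix

\subsection*{Proof of Lemma~\ref{lem:dec}}
By linearity, the estimate is the sum of the trajectory without quantization and an independent zero-mean part.
The first converges to $\sum_mH_{nm}\ptil_m$ in mean square.
Indeed, as in~\cite{source}, its largest deviation from this fixed point contracts by $1-\bmin$ every $\tau_{\max}+1$ steps.
This also holds for bounded time-varying delays.
Since $H\one=\one$, the limit has mean-square error $r[HSH^\top]_{nn}$.

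Each coordinate $z_n$ of the second part vanishes for $k\le0$ and obeys
\begin{equation}
z_n[k+1]=\sum_mW_{nm}z_m[k-\tau_{nm}]+\xi_n[k],\label{eq:z}
\end{equation}
where the $\xi_n[k]$ are independent with variances $\nu_n$.
Unrolling gives $z_n[k]=\sum_m\sum_{t<k}K_{nm}(t)\xi_m[k-1-t]$.
Hence $\E z_n[k]^2$ increases to $V_n(\tau)$, which proves~\eqref{eq:dec}.

For $\tau=0$, we have $K_{nm}(t)=[W^t]_{nm}$, which gives the Lyapunov equation.
The term $t=0$ gives $V_n(0)\ge\nu_n$.
Finally, $\sum_{m,t}[W^t]_{nm}^2=[(I-W^2)^{-1}]_{nn}\ge G_{nn}/2$, because $1-w^2\le2(1-w)$ for every eigenvalue $w$ of $W$. \hfill$\blacksquare$

\subsection*{Proof of Lemma~\ref{lem:spread}}
Let $u_x=U_x/g_x$ and $f_x=F_x/g'_x$, which are probability mass functions.
For a sequence attached to $x$, the subscript $x\to y$ denotes its shift by $\theta_{xy}$, as in $u_{x\to y}(t)=u_x(t-\theta_{xy})$.
Define the flows
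\begin{align*}
J_{xy}&=g_xW_{xy}h_y,& J_x&=(1+s)g_xh_x,\\
\Jin_x&=sg'_xh_x,& \Jout_x&=sg_x\psi_x.
\end{align*}
The identities $(1+s)\bm g=W\bm g+s\bm g'$ and $(1+s)\bm h=W\bm h+s\bm\psi$ give
\begin{equation}
\sum_yJ_{yx}+\Jin_x=J_x=\sum_yJ_{xy}+\Jout_x.\label{eq:balance}
\end{equation}
The identity $(1+s)U=\mathcal TU+sF$ gives
\begin{equation}
J_yu_y=\sum_xJ_{xy}u_{x\to y}+\Jin_yf_y.\label{eq:mix}
\end{equation}

Let $\phi\ge0$ be convex and Lipschitz with $\phi(0)=0$.
By~\eqref{eq:balance}, \eqref{eq:mix}, and Jensen's inequality, the sequence
\[
D^\phi_y=\sum_xJ_{xy}\phi(u_{x\to y})+\Jin_y\phi(f_y)-J_y\phi(u_y)
\]
is nonnegative.
Shifts preserve sums over $t$, so~\eqref{eq:balance} yields
\begin{align}
\nonumber\sum_y\|D^\phi_y\|_1&=\sum_y\Jin_y\|\phi(f_y)\|_1-\sum_y\Jout_y\|\phi(u_y)\|_1\\
&\le\sum_y\Jin_y\|\phi(f_y)\|_1.\label{eq:gap}
\end{align}

Fix $\lambda\in(0,1]$ and write $X=X_F(\lambda)$, so that $\sum_y\Jin_y\|(f_y-\lambda)_+\|_1=sX$.
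Put
\[
\chi(z)=\min\{(z-\lambda)_+,\lambda\},\qquad v_x=\chi(u_x).
\]
Then $\|v_x\|_1\le1$, and $v_x$ has at most $1/\lambda$ nonzero entries.
Let $\delta_{xy}=v_{x\to y}-v_y$.

\emph{Step 1: Neighboring profiles are close.}
Take $\phi(z)=\int_0^z\chi\le\lambda(z-\lambda)_+$.
Since $\chi$ is nondecreasing and $1$-Lipschitz,
\[
\phi(z)-\phi(z')-\chi(z')(z-z')\ge\tfrac12\big(\chi(z)-\chi(z')\big)^2.
\]
Apply this with $z'=u_y(t)$.
The linear terms cancel by~\eqref{eq:mix}, so $D_y^\phi\ge\frac12\sum_xJ_{xy}\delta_{xy}^2$.
Now~\eqref{eq:gap} gives the first of the bounds
\begin{equation}
\sum_{x,y}J_{xy}\|\delta_{xy}\|_2^2\le2s\lambda X,\quad
\sum_{x,y}J_{xy}\|\delta_{xy}\|_1^2\le4sX.\label{eq:close}
\end{equation}
The second follows because $\delta_{xy}$ has at most $2/\lambda$ nonzero entries.

\emph{Step 2: An antisymmetric form.}
Write $\chi=\phi_1-\phi_2$ with $\phi_i(z)=(z-i\lambda)_+$.
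Then
\begin{equation}
J_yv_y=\sum_xJ_{xy}v_{x\to y}+\rho_y,\label{eq:vmix}
\end{equation}
where $\rho_y=\Jin_y\chi(f_y)-D_y^{\phi_1}+D_y^{\phi_2}$.
Since $\chi+\phi_1+\phi_2=2\phi_1$, inequality~\eqref{eq:gap} gives $\sum_y\|\rho_y\|_1\le2sX$.

Define $\Omega(p,p')=\sum_{t,t'}p(t)p'(t')\sgn(t-t')$.
This form is bilinear, $\Omega(p,p)=0$, and $|\Omega(p,p')|\le\|p\|_1\|p'\|_1$.
Put $\Omega_{xy}=\Omega(v_{x\to y},v_y)=\Omega(\delta_{xy},v_y)$.
Applying $\Omega(\cdot,v_y)$ to~\eqref{eq:vmix} and summing over $y$, we obtain
\begin{equation}
\sum_{x,y}J_{xy}\Omega_{xy}\le2sX,\qquad|\Omega_{xy}|\le\|\delta_{xy}\|_1.\label{eq:Omega}
\end{equation}
We split $J_{xy}=\underline J_{xy}+(J_{xy}-J_{yx})_+$, where $\underline J_{xy}=\min\{J_{xy},J_{yx}\}$, and bound the two parts of the sum from below.

\emph{Step 3: Two-way flow.}
The sum $\Omega_{xy}+\Omega_{yx}$ equals
\[
\sum_{t,t'}v_x(t)v_y(t')\big[\sgn(t+\theta_{xy}-t')+\sgn(t'+\theta_{yx}-t)\big].
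\]
The two arguments of $\sgn$ have the positive sum $\theta_{xy}+\theta_{yx}$.
The bracket is therefore nonnegative, and it equals one when either argument is zero.
Hence
\[
\Omega_{xy}+\Omega_{yx}\ge\langle v_{x\to y},v_y\rangle+\langle v_{y\to x},v_x\rangle.
\]
Also, $2\langle v_{x\to y},v_y\rangle=\|v_x\|_2^2+\|v_y\|_2^2-\|\delta_{xy}\|_2^2$.
The symmetry of $\underline J$ and~\eqref{eq:close} give
\[
\sum_{x,y}\underline J_{xy}\Omega_{xy}\ge\sum_{x,y}\underline J_{xy}\|v_x\|_2^2-s\lambda X.
\]
We have $(1+s)g_y\ge W_{xy}g_x$ and $(1+s)h_y\ge W_{xy}h_x$.
Thus $\underline J_{xy}\ge W_{xy}^2g_xh_x/2$, while $\underline J_{xx}=W_{xx}g_xh_x$.
It follows that
\begin{equation}
\sum_{x,y}\underline J_{xy}\Omega_{xy}\ge\frac\omega2\sum_xg_xh_x\|v_x\|_2^2-sX.\label{eq:twoway}
\end{equation}

\emph{Step 4: One-way flow.}
Sums in this step run over pairs with $W_{xy}>0$.
Let $l_x=\ln(h_x/g_x)$.
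Since $W$ is symmetric, $\ln(J_{xy}/J_{yx})=l_y-l_x$.
Using $(a-b)^2/a\le(a-b)\ln(a/b)$ for $a\ge b>0$, and then~\eqref{eq:balance}, we get
\begin{align*}
\sum_{x,y}\frac{(J_{xy}-J_{yx})_+^2}{J_{xy}}&\le\sum_{x,y}J_{xy}(l_y-l_x)\\
&=s\sum_x(\psi_xg_x-h_xg'_x)\,l_x.
\end{align*}
By Jensen's inequality, $\sum_x\psi_xg_xl_x\le M\ln(\bm\psi^\top\bm h/M)$ and $-\sum_xh_xg'_xl_x\le M\ln(\bm g^\top\bm g'/M)$.
The last display is therefore at most $s\mathcal P$, and in particular $\mathcal P\ge0$.
The Cauchy--Schwarz inequality, \eqref{eq:close}, and~\eqref{eq:Omega} now give
\begin{equation}
\sum_{x,y}(J_{xy}-J_{yx})_+\Omega_{xy}\ge-2s\sqrt{\mathcal PX}.\label{eq:oneway}
\end{equation}

\emph{Step 5: Integration over levels.}
Combining~\eqref{eq:Omega}--\eqref{eq:oneway},
\[
\sum_xg_xh_x\|v_x\|_2^2\le\frac{2s}\omega\Big(3X_F(\lambda)+2\sqrt{\mathcal PX_F(\lambda)}\Big).
\]
This also holds for $\lambda>1$, where $v_x=0$.
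Let $\mathcal L(\lambda)=\sum_xg_xh_x\,\#\{t:u_x(t)>\lambda\}$.
The left side is at least $\lambda^2\mathcal L(2\lambda)$, so
\[
\mathcal L(\lambda)\le\frac{8s}{\omega\lambda^2}\Big(3X_F(\lambda/2)+2\sqrt{\mathcal PX_F(\lambda/2)}\Big).
\]
Since $X_U(\lambda)=\int_\lambda^\infty\mathcal L$ and $X_F$ is nonincreasing, \eqref{eq:spread} follows. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:main}}
Fix the agent $o$, and assume that some $\nu_x$ is positive.
Put $\Lambda=1+\ln(1/\varepsilon)$.
Let $U^0$ be the array with a single unit entry, at agent $o$ and time $0$.
For $s>0$, let $U^j=\mathcal Q^jU^0$, with masses $g_{j,x}=[Q^j]_{ox}$.
Define
\[
\sA(s)=\sum_{j=2}^4\sum_x\nu_xg_{j,x}^2+\varepsilon\nmax[Q^3]_{oo}.
\]

\emph{Step 1: Decomposition into time scales.}
The coefficient of $\mathcal T^j$ in $\mathcal Q^4$ is $\binom{j+3}3s^4(1+s)^{-j-4}$.
Its integral against $ds/s^2$ over $(0,\infty)$ is $1/3$.
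Since $K_{o\cdot}=\sum_j\mathcal T^jU^0$,
\begin{equation}
K_{ox}=3\int_0^\infty U_x^4\,\frac{ds}{s^2}.\label{eq:scales}
\end{equation}

Next, let $p(t)=[e^{-t(I-W)}]_{ox}$ for real $t\ge0$.
This is a Poisson average of the numbers $[W^i]_{ox}$, so Jensen's inequality gives $\int_0^\infty p^2\le\sum_i[W^i]_{ox}^2$.
Moreover,
\[
\frac{g_{j,x}}s=\int_0^\infty\frac{y^{j-1}e^{-y}}{(j-1)!}\,\frac{p(y/s)}s\,dy.
\]
The function $s\mapsto p(y/s)/s$ has $L^2$ norm $y^{-1/2}\|p\|_{L^2}$.
Also, $\int_0^\infty y^{j-3/2}e^{-y}dy\le(j-1)!$ for $j\ge2$.
Minkowski's inequality therefore gives $\int g_{j,x}^2\,ds/s^2\le\sum_i[W^i]_{ox}^2$.
Diagonalizing $W$ gives $\int[Q^3]_{oo}\,ds/s^2=G_{oo}/2$.
Thus
\begin{equation}
\int_0^\infty\sA(s)\frac{ds}{s^2}\le3V_o(0)+\tfrac12\varepsilon\nmax G_{oo}.\label{eq:intA}
\end{equation}

\emph{Step 2: One time scale.}
Put $\lambda_s=40s\sqrt\Lambda/\omega$, $q=7/3$, and $u_x^j=U_x^j/g_{j,x}$.
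We claim that
\begin{equation}
\sum_x\nu_xg_{4,x}^2\|u_x^4\|_q^q\le29\,\sA(s)\,\lambda_s^{4/3}.\label{eq:Lq}
\end{equation}
For $s>1$ this holds because $\lambda_s\ge1$ and $\|u_x^4\|_q\le1$.

Let $s\le1$, and take $\psi_x=\nu_xg_{4,x}$ and $\bm h=Q\bm\psi$.
For $j=1,2,3$, the Cauchy--Schwarz inequality gives
\[
X_{U^j}\le M_j:=\bm h^\top\bm g_j=\sum_x\nu_xg_{4,x}g_{j+1,x}\le\sA.
\]
We apply Lemma~\ref{lem:spread} to $F=U^j$ for $j=1,2$.
Here $\bm\psi^\top\bm h\le\|\bm\psi\|^2\le\nmax\sA$ and $\bm g_{j+1}^\top\bm g_j=[Q^{2j+1}]_{oo}\le[Q^3]_{oo}$.
The product of these two quantities is at most $\sA^2/\varepsilon$, so
\[
\mathcal P\le M_j\ln\frac1\varepsilon+2M_j\ln\frac{\sA}{M_j}\le\Lambda\sA.
\]
The lemma thus gives $X_{U^{j+1}}(\lambda)\le(\lambda_s/\lambda)\sqrt{\sA X_{U^j}(\lambda/2)}$.
Using this for $j=1$ and then for $j=2$,
\[
X_{U^2}(\lambda)\le\sA\frac{\lambda_s}\lambda,\qquad
X_{U^3}(\lambda)\le\sqrt2\,\sA\Big(\frac{\lambda_s}\lambda\Big)^{3/2}.
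\]
We have $z^q=\frac{28}9\int_0^\infty\lambda^{1/3}(z-\lambda)_+d\lambda$.
Splitting this integral at $\lambda_s$ gives
\[
\sum_xh_xg_{3,x}\|u_x^3\|_q^q\le\tfrac{28}9\big(\tfrac34+6\sqrt2\big)\sA\lambda_s^{4/3}\le29\,\sA\lambda_s^{4/3}.
\]
Finally, $u_y^4$ is a convex combination of shifts of the sequences $u_x^3$, in which $x$ has total weight $Q_{yx}g_{3,x}/g_{4,y}$.
Hence $g_{4,y}\|u_y^4\|_q^q\le\sum_xQ_{yx}g_{3,x}\|u_x^3\|_q^q$.
Multiplying by $\psi_y$ and summing proves~\eqref{eq:Lq}.

\emph{Step 3: Interaction between time scales.}
The exponent conjugate to $q$ is $7/4$.
By interpolation, a probability mass function satisfies $\|u\|_{7/4}\le\|u\|_q^{3/4}$.
The weights $\nu_xg_{4,x}^2/\sA$ sum to at most one.
Hence Jensen's inequality and~\eqref{eq:Lq} give
\begin{align*}
\sum_x\nu_x\|U_x^4\|_q^2&\le\sA\,(29\lambda_s^{4/3})^{6/7},\\
\sum_x\nu_x\|U_x^4\|_{7/4}^2&\le\sA\,(29\lambda_s^{4/3})^{9/14}.
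\end{align*}
Let $s\le s'$, and display the scale as a second superscript.
We use the first bound at $s$ and the second at $s'$.
Since $29^{3/4}\le12.5$, the H\"older and Cauchy--Schwarz inequalities yield
\[
\sum_x\nu_x\langle U_x^{4,s},U_x^{4,s'}\rangle\le\frac{500\sqrt\Lambda}\omega\sqrt{s\sA(s)\,s'\sA(s')}\Big(\frac s{s'}\Big)^{1/14}.
\]
Put $\zeta(y)=(e^{-y}\sA(e^y))^{1/2}$.
By~\eqref{eq:V} and~\eqref{eq:scales},
\[
V_o(\tau)\le\frac{4500\sqrt\Lambda}\omega\iint\zeta(y)\zeta(y')e^{-|y-y'|/14}\,dy\,dy'.
\]
By Young's inequality, the double integral is at most $28\int\zeta^2=28\int\sA\,ds/s^2$.
With~\eqref{eq:intA}, we conclude that
\begin{equation}
V_o(\tau)\le\frac{126000\sqrt\Lambda}\omega\Big(3V_o(0)+\tfrac12\varepsilon\nmax G_{oo}\Big).\label{eq:final}
\end{equation}
This proves~\eqref{eq:main}.

For $\varepsilon=1/\kappa$, the last term in the parentheses is at most $V_o(0)$ by~\eqref{eq:Vlow}.
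This proves~\eqref{eq:mainV}, and~\eqref{eq:dec} transfers it to $E_o^2$.
For $\varepsilon=\bmin$, that term is at most $\nmax/2\le\Etot(0)^2/(2r)$.
The two choices together prove~\eqref{eq:mainE}. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:cert}}
For $\mathcal S=\{1,\ldots,j\}$, put
\[
\Phi^j=\sum_{i\le j}\Gamma_{\cdot i}\Gamma_{\cdot i}^\top=G_{\cdot\mathcal S}G_{\mathcal S\mathcal S}^{-1}G_{\mathcal S\cdot}.
\]
Splitting walks at their first visit to $\mathcal S$ gives $G_{\cdot\mathcal S}=YG_{\mathcal S\mathcal S}$, where $Y\ge0$ and the rows of $Y$ in $\mathcal S$ form the identity.
Thus $\Phi^j=YG_{\mathcal S\cdot}$ is the weight of the walks that visit $\mathcal S$.
Also, $(I-W)\Phi^j=I_{\cdot\mathcal S}Y^\top$ is nonnegative, and its diagonal is the indicator of $\mathcal S$.
We have $\Phi=\sum_j(T_j-T_{j+1})\Phi^j$ with $T_{N+1}=0$.
Therefore
\begin{equation}
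\Phi\ge0,\qquad W\Phi\le\Phi-\diag(T_n).\label{eq:super}
\end{equation}

Generate the variables in~\eqref{eq:z} one at a time, in order of time.
We show by induction that $\E z_n[k]z_m[k']\le\Phi_{nm}$ for all generated pairs.
This holds for the initial zeros.
Let $z$ be a new value at Agent~$n$, and let $z'$ be an earlier value at Agent~$m$.
By~\eqref{eq:super}, $\E zz'\le[W\Phi]_{nm}\le\Phi_{nm}-T_n\mathbf 1_{m=n}$.
Expanding one factor of $z^2$ by~\eqref{eq:z} then gives
\[
\E z^2\le[W\Phi]_{nn}-W_{nn}T_n+\nu_n\le\Phi_{nn}.
\]
This completes the induction and proves the first claim.

The bounds $\Phi_{nn}\le T_1G_{nn}\le2\kappa V_n(0)$ follow from the definition of $\Phi$ and~\eqref{eq:Vlow}.
Next, $\Gamma_{nj}\Gamma_{jj}=[\Phi^j-\Phi^{j-1}]_{nj}$ is the weight of the walks from $n$ to $j$ that avoid $\{1,\ldots,j-1\}$.
Hence $\Gamma_{jj}\ge1$ and $0\le\Gamma_{nj}\le G_{nj}$.
Since $r\nu_j\le q_j^2/3$, we get $r\Phi_{nn}\le\frac13\sum_jG_{nj}^2q_j^2\le\bar x_n^2/3$. \hfill$\blacksquare$

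\subsection*{Proof of Corollary~\ref{cor:avg}}
Reversing a walk keeps its weight and replaces each $\tau_{xy}$ by $\tau_{yx}$.
Hence $\sum_n\|K_{nm}\|_2^2$ is the variance at Agent~$m$ under the transposed delays and unit noise variances.
By the proof of Proposition~\ref{prop:cert}, it is at most $G_{mm}/(1+\min_nW_{nn})$.
Without delay it is at least $G_{mm}/2$.
Multiply by $\nu_m$, sum over $m$, and use~\eqref{eq:dec}. \hfill$\blacksquare$

\subsection*{Proof of Theorem~\ref{thm:sharp}}
Let $R\ge2$ be even and let $\ell=R^2$.
It suffices to obtain a ratio of at least $cR$ with $\ln\kappa\le C'R^2$.
Bounded values of $\kappa_0$ are covered by a ring with $\kappa=1$ and $\tau=0$.

\emph{Crossing a route.}
A route is a path with $\ell$ inner vertices.
A crossing is a walk from its first end to its second end whose other vertices are all inner.
Let $P'$ be the tridiagonal matrix of step weights among the inner vertices.
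By Cramer's rule, the generating function of the delay-free crossings is proportional to $z^{\ell+1}/\det(I-zP')$.
Suppose that the eigenvalues of $I-P'$ lie in $(0,1)$.
The normalized crossing time is then one plus a sum of $\ell$ independent geometric variables on $\{1,2,\ldots\}$, whose parameters are these eigenvalues.

Consider $R$ routes with crossing laws $p_i$ and means $\mu_i$.
Suppose that, for some $\varrho\le1/18$ and $\varsigma=R/\varrho$,
\begin{equation}
\begin{gathered}
\text{all parameters lie in }[\varrho/24,9\varrho],\\
\mu_{i+1}-\mu_i\ge\varsigma/72.
\end{gathered}\label{eq:routes}
\end{equation}
Each $p_i$ then has standard deviation at most $24\varsigma$.
Split the sum into two halves.
On $[-\pi,\pi]$, the characteristic function of each half has modulus at most
\[
(1+cy^2/\varrho^2)^{-\ell/4}\le(1+c\varsigma^2y^2/4)^{-1}.
\]
Each half therefore has point probabilities at most $C'/\varsigma$.
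If the crossing time equals $t$, then one half deviates from its mean by at least $|t-\mu_i|/2$.
Conditioning on that half and using Chebyshev's inequality gives $p_i(t)\le C'\varsigma^{-1}(1+(t-\mu_i)^2/\varsigma^2)^{-1}$.
Hence
\begin{equation}
\max_t\frac1R\sum_ip_i(t)\le\frac{C'}{R\varsigma}.\label{eq:flat}
\end{equation}
Now give the last link of route $i$ the delay $\lfloor\mu_R-\mu_i\rfloor$ in both directions.
We call these the \emph{aligning delays}.
A crossing uses this link exactly once.
By Chebyshev's inequality, every delayed crossing law has mass at least $3/4$ within distance $49\varsigma$ of $\mu_R$.

We will also use the following observation.
If a sequence of mass $M$ is the convolution of a nonnegative sequence and a probability mass function $p$, then its squared $\ell^2$ norm is at most $M^2\max_tp(t)$.

\emph{(a) The skeleton.}
We first build a reversible chain with conductances $c_{xy}=c_{yx}$ and integer volumes $n_x$.
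It moves from $x$ to $y\ne x$ with probability $P_{xy}=c_{xy}/n_x$ and otherwise stays at $x$.
Let $\eta=1/(3R2^\ell)$, and let $Z$ be a large integer.
Constants in $O(\cdot)$ may depend on $R$ but not on $Z$.

There are $R$ blocks.
Block $j$ has an entry $o_j$ and an exit $e_j$, joined by $R$ routes.
The links of each route have conductances $\eta2^0,\ldots,\eta2^\ell$, in order from $o_j$.
A link of conductance $2/3$ joins $e_j$ to $o_{j+1}$, and the chain is killed at $o_{R+1}$.
The volume is $Z^j$ at $o_j$, it is $(R+i)2^kZ^j$ at the $k$th inner vertex of route $i$, and it is $\varsigma_j=R^2Z^j/\eta$ at $e_j$.
For large $Z$, all $P_{xx}$ exceed $1/2$.

Every vertex has effective resistance at most $3R/\eta$ to $o_{R+1}$.
The expected number of steps spent at $y$, starting from $y$, equals $n_y$ times this resistance~\cite{lyons2016}.
From any starting point it is therefore at most $3Rn_y/\eta$.
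The total conductance at $e_j$ is one.
So a stay at $e_j$ has mean length $\varsigma_j$, and it ends with a move to $o_{j+1}$ with probability $2/3$.

Put $\varrho_j=R/\varsigma_j$.
On route $i$ of block $j$, the matrix $I-P'$ is $\varrho_j/(1+i/R)$ times the tridiagonal matrix with rows $(-\frac12,\frac32,-1)$.
The eigenvalues of the latter are $\frac32-\sqrt2\cos\frac{k\pi}{\ell+1}\in[\frac1{12},3]$.
Consecutive means thus differ by at least $\ell/(3R\varrho_j)=\varsigma_j/3$, and~\eqref{eq:routes} holds.
The crossings of the $R$ routes have equal masses, because the routes have the same conductances.

Set $\nu_x=1$ at the exits and $\nu_x=\eta/(3R)$ elsewhere.
Let $K_{xy}(t)$ now be the probability that the chain started at $x$ is at $y$ at time $t$, and put
\[
\tilde V_x=\sum_y\frac{\nu_y}{n_y}\|K_{xy}\|_2^2.
\]

\emph{The skeleton without delay.}
By reversibility, $\sum_{y,t}[P^t]_{xy}^2/n_y=\sum_t[P^{2t}]_{xx}/n_x\le3R/\eta$.
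The vertices other than exits thus contribute at most one to $\tilde V_x$.

Write $K_{xe_j}=K'+K''$, where $K''$ collects the walks that visit $o_{j+1}$.
For $j=R$ we have $K''=0$.
Otherwise, $K''$ has mass $O(Z^j)$.
The first stay at $o_{j+1}$ gives it a geometric convolution factor with parameter $O(Z^{-j-1})$.
Hence $\|K''\|_2^2/\varsigma_j=O(1/Z)$.

The part $K'$ has mass at most $3\varsigma_j/2$, and it vanishes if $x$ lies in a later block.
If $x$ lies in block $j$, then $K'\le1$ gives $\|K'\|_2^2/\varsigma_j\le3/2$.
If $x$ lies in an earlier block, split each walk at its first visit to $e_j$ and at its last previous visit to $o_j$.
This shows that $\frac1R\sum_ip_i$ is a convolution factor of $K'$.
By~\eqref{eq:flat}, $\|K'\|_2^2/\varsigma_j\le C'/R$.
Summing over the $R$ blocks gives $\max_x\tilde V_x\le C'$ for large $Z$.

\emph{The skeleton with delay.}
Use the aligning delays in every block, and start the chain at $o_1$.
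Let $t_j$ be the time at which it first leaves $o_j$ for a route of block $j$.
Before $t_j$, the expected number of steps spent at $o_j$ is at most $Z^j/(R\eta)=\varsigma_j/R^3$.
The expected number spent in earlier blocks is $O(Z^{j-1})$.
Each earlier link is crossed $O(1)$ times in expectation and has delay $O(Z^{j-1})$.
Thus $\Pr(t_j\le\varsigma_j)\ge1/2$ for large $Z$.

Independently of $t_j$, the chain then reaches $e_j$ before returning to $o_j$ with probability $(\sum_{k=0}^\ell2^{-k})^{-1}\ge1/2$.
Given this, the crossing time is within $49\varsigma_j$ of $\mu_R$ with probability at least $3/4$.
After arriving, the chain spends on average at least $\varsigma_j/2$ of the next $\varsigma_j$ slots at $e_j$.
So $K_{o_1e_j}$ has mass at least $c\varsigma_j$ on an interval of length $C'\varsigma_j$.
The Cauchy--Schwarz inequality gives $\|K_{o_1e_j}\|_2^2\ge c\varsigma_j$.
Summing over $j$ gives $\tilde V_{o_1}\ge cR$.

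\emph{From the skeleton to a network.}
Replace each vertex $x$ by a class of $n_x$ agents with noise variance $\nu_x$.
Between classes $x\ne y$, let the entries of $W$ be $c_{xy}/(n_xn_y)$, and use the delay of the skeleton link.
Within class $x$, use the block $\frac12I+(P_{xx}-\frac12)\one\one^\top/n_x$ and no delay.
The matrix $W$ is symmetric, with diagonal at least $1/2$.

In~\eqref{eq:z}, the class means follow the skeleton recursion with noise variances $\nu_x/n_x$.
The deviation of an agent from its class mean is uncorrelated with the means.
It follows a first-order recursion with coefficient $1/2$.
Hence an agent of class $x$ has variance between $\tilde V_x$ and $\tilde V_x+4/3$.

Multiply the off-diagonal entries of $W$ by a number slightly less than one.
By monotone convergence, the bounds $\max_nV_n(0)\le C'$ and $\max_nV_n(\tau)\ge cR$ persist.
Now $\alpha=1$, $a_{nm}=W_{nm}$ for $m\ne n$, and $\beta_n=1-\sum_mW_{nm}$ satisfy Assumption~\ref{ass:pos}.
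Choose one resolution inside each class, and a much finer one between classes.
This can be done so that~\eqref{eq:nu} lies between $\nu^*$ and $5\nu^*$ times the prescribed variances, for one small $\nu^*>0$.
The ratio of the variances changes by a factor of at most five, and $\kappa\le15R/\eta=45R^22^\ell$.
Finally, take $\sigma_n^2=\sigma^2/\beta_n$, with $\sigma$ so small that the first term in~\eqref{eq:dec} is at most $\max_nV_n(0)$.
This proves~(a).

\emph{(b) An unweighted graph.}
Join agents $o$ and $e$ by $R$ routes, and attach a leaf $e'$ to $e$.
Let $\alpha=\varrho=1/(20R)$.
Choose the innovation gains so that $W_{nn}=1/2$ at $o$, $e$, and $e'$.
At these agents $\beta_n\ge1/4$, so $G_{nn}\le4$.
Along route $i$, let $1-W_{nn}$ alternate between $4\alpha\gamma_i$ and $4\alpha/\gamma_i$, where $\gamma_i\in[1,3/2]$ solves
\[
(\gamma_i+\gamma_i^{-1})/2=1+i/(12R).
\]
All gains are positive, and we take $\sigma_n^2=1/\beta_n$.

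Let $A'$ be the adjacency matrix of a path on $\ell$ vertices, and let $D_i=\diag(\gamma_i,\gamma_i^{-1},\ldots)$.
On route $i$,
\[
I-P'=\alpha D_i^{1/2}(4I-A')D_i^{1/2}.
\]
Its eigenvalues lie in $[4\alpha/3,9\alpha]$.
Since $\ell$ is even, $\det D_i=1$.
The crossings of each route therefore have the same mass $w=\alpha/\det(4I-A')\ge\alpha6^{-\ell}$.
Reflecting the path exchanges odd and even positions, so
\[
\mu_i=1+\frac1\alpha\Big(1+\frac i{12R}\Big)\operatorname{tr}(4I-A')^{-1}.
\]
The trace is at least $\ell/6$, so~\eqref{eq:routes} holds.

Let $\Psi$ be the sum of the $R$ crossing kernels.
Split walks at their first visit to $e$ and at their last previous visit to $o$.
This gives $K_{oe}=\Psi'*\Psi*K_{ee}$, where $\Psi'$ counts the walks from $o$ to $o$ that avoid $e$.
Both outer factors equal one at time zero and have mass at most four.
Hence $\|\Psi\|_2\le\|K_{oe}\|_2\le16\|\Psi\|_2$.
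Also, $\|K_{oe'}\|_2\le2\alpha\|K_{oe}\|_2$.
Without delay, \eqref{eq:flat} gives $\|\Psi\|_2^2\le C'Rw^2/\varsigma$.
With the aligning delays, $\|\Psi\|_2^2\ge cR^2w^2/\varsigma$.

Give the link $ee'$ one bit, and all other links $b=5\ell$ bits.
Then $\kappa\le4^b$ and $4^{-b}\le w^2/\varsigma$.
In units of $\alpha^2\Delta^2/12$, the variances $\nu_e$ and $\nu_{e'}$ lie in $[1/4,1/2]$, and all others are at most $R4^{-b}$.
Without delay, the latter contribute at most $R4^{-b}G_{oo}\le4Rw^2/\varsigma$ to $V_o$.
Hence $V_o(0)\le C'Rw^2/\varsigma$ and $V_o(\tau)\ge cR^2w^2/\varsigma$. \hfill$\blacksquare$

\subsection*{Proof of Proposition~\ref{prop:tv}}
Take a star with hub $o$ and $d=N-1$ leaves, with $\alpha=1/(4d)$ and a common gain $\beta\le1/4$.
Normalize $\nu_o=1$, so that each leaf has noise variance $1/d$.
The top eigenvalue of $W$ is $1-\beta$, with eigenvector $\one$.
The other eigenvalues stay away from $\pm1$ as $\beta\to0$.
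Hence $V_n(0)=1/(N^2\beta)+O(1)$ for every $n$, where $d$ is fixed.

Now let each leaf use, at time $k$, the estimate that the hub held at time $T\lfloor k/T\rfloor$.
Let $\gamma_T$ be the gain from $z_o[jT]$ to $z_o[(j+1)T]$.
As $T\to\infty$,
\[
\gamma_T\to\gamma=\frac\alpha{\alpha+\beta}\cdot\frac{d\alpha}{d\alpha+\beta}\ge1-4N\beta.
\]
All coefficients in~\eqref{eq:z} are nonnegative, so $\xi_o[iT-1]$ enters $z_o[jT]$ with a coefficient of at least $\gamma_T^{j-i}$.
Therefore $\limsup_k\E z_o[k]^2\ge1/(1-\gamma_T^2)$.
As $T\to\infty$, the right side tends to $1/(1-\gamma^2)\ge1/(8N\beta)$.
Choose $\beta$ small, then $T$ large, and then a small common measurement variance.
The ratio $\Etot(\tau)^2/\Etot(0)^2$ is then at least $N/10$. \hfill$\blacksquare$

\end{document}
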